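# Multiply Constrained Fair Clustering without Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications of clustering often call for several notions of fairness at once. Dickerson, Esmaeili, Morgenstern and Zhang showed that Group Fairness (**GF**) and Diversity in Center Selection (**DS**) can be combined for the $k$-center objective if **GF** may be violated additively. We show that the violation can be removed in polynomial time, and that **DS** can be replaced by any rule on the color counts of the clusters and the colors of their centers, including a fixed number of global tallies.

For any fixed number $m$ of colors, our deterministic algorithm satisfies all constraints exactly and has approximation ratio $O(\kappa\log k\log\log k)$. Here $\kappa$ is the largest ratio between a color's upper and lower proportion bounds, and the hidden constant does not depend on $m$. We also show that at this generality the problem is NP-hard to approximate within $\Omega(\kappa\log m)$. Under the Exponential Time Hypothesis, no algorithm with a comparable running time has ratio $o(\sqrt{\log k})$.

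## 1 Introduction

When clusters are school zones, districts or market segments, fairness places several demands on them. Each cluster should resemble the population, which is the **GF** constraint [3, 5, 6]. The representatives should also resemble the population, which is the **DS** constraint [4]. One may further want clusters of bounded size, or want minority representatives to serve a fair share of the people. Most algorithms handle one such demand.

Dickerson et al. [1] asked when a single clustering can meet several. For $k$-center they gave a constant approximation for **GF+DS** with a small additive violation of **GF**, and Funk et al. [2] improved the constants.

Two issues remain. First, the violation matters more once **DS** is present. A cluster consisting of its center alone has violation below 1, so **DS** can be met by centers that represent nobody else. Removing the violation is a recognized difficulty even for **GF** alone [2, 8, 9]. Second, the arguments are tailored to the constraints at hand, so a third constraint requires a new algorithm.

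Dickerson et al. point out that **GF** and **DS** are both *distance-agnostic*: they can be checked without looking at the metric. This suggests a broader question. *Can distance-agnostic constraints be imposed together, exactly and in polynomial time, at close to the optimal cost?*

**Our Contributions:** We answer yes whenever one of the constraints is **GF** with comparable upper and lower bounds. We formalize the other constraints as *count rules*, a class that contains **DS** and is closed under conjunction.

- Theorem 4.1 gives an $O(\kappa\log k\log\log k)$-approximation with no violation for **GF** together with any count rule. For the usual bounds of $1\pm\delta$ times the population share, with fixed $\delta<1$, the factor $\kappa$ is a constant however small a group is. To our knowledge, no polynomial-time polylogarithmic approximation without violation has been published for **GF+DS** with such bounds, or even for **GF** with three colors.
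- Theorem 5.1 and Corollary 5.2 show that a theorem of this generality must lose a factor linear in $\kappa$. If its ratio is independent of $m$, it must also lose a power of $\log k$.

Our ratio is not constant. The lower bounds use a specially designed count rule. They do not exclude a constant that depends on $m$ and $\kappa$, or a better ratio for **GF+DS** in particular. All proofs are in the appendices.

## 2 Related Work

**Fairness with and without violations.** For general proportion bounds, Bercea et al. [5] and Bera et al. [6] obtain constant approximations with additive violation. For **GF+DS**, the ratio 8 with violation 3 of [1] was improved to ratio 4 with violation 2 in [2].

Constant ratios without violation are known for special forms of fair $k$-center. These include two colors with balance $1/t$ [3], exact population proportions [5, 7], and pairwise fairness with an integer ratio [11]. They are also known in time exponential in $k$ [12].

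The closest result is that of Dai, Makarychev and Vakilian [9]. They give an $O(\log k)$-approximation in time $n^{O(m)}$ for $k$-*median* with an arbitrary list of allowed cluster compositions, using dynamic programming on a random tree metric. Tree metrics preserve distances only in expectation, which does not control a maximum. Already for $k$-means this route loses a factor of $k$ [10]. We keep their idea of tabulating color counts along a tree, but our tree approximates cuts.

**Hierarchical decompositions and other tools.** Trees that approximate all cuts originate with Räcke [13]. Räcke and Shah [15], building on [14], proved that quality $O(\log n\log\log n)$ is attainable, and the optimal order is now known to be $\log n$ [16]. Such trees have also been used to find thin matchings [17].

These results concern edge capacities, whereas our bottleneck is the number of points at a location. We therefore prove the variant we need. Its two moves and harmonic weights are modeled on the merging, splitting and charging steps of [14, 15]. We apply a move only in response to a violated inequality, in the spirit of round-or-cut methods such as [19].

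We also use the sorted rounding of Shmoys and Tardos [18], and the observation of [1] that a fair cluster contains a possible center of every color. The recursive edge replacement in our reduction follows a familiar pattern from network lower bounds [22, 23].

## 3 Preliminaries and Symbols

The input is a set $\mathcal C$ of $n$ points with a metric $d$, in which distinct points may coincide, and an integer $k\le n$. Each point has one of $m$ colors, and $\mathcal C^h$ is the set of points of color $h$.

A solution consists of at most $k$ centers $S\subseteq\mathcal C$ and an assignment $\phi:\mathcal C\to S$. As in [1], every center must be *active*, meaning that its cluster $C_i=\phi^{-1}(i)$ is non-empty. The cost is $\max_j d(j,\phi(j))$.

**Group Fairness.** We are given rationals $0<\beta_h\le\alpha_h\le1$. Every cluster must satisfy $\beta_h|C_i|\le|C_i\cap\mathcal C^h|\le\alpha_h|C_i|$ for every color $h$. We put
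$$\kappa=\max_h\ \alpha_h/\beta_h .$$
In the main experiment of [1], $\kappa=1.5$.

**Count Rules.** The *profile* of a cluster is the pair $(a,h)$, where $a\in\mathbb Z_{\ge0}^m\setminus\{0\}$ lists its color counts and $h$ is the color of its center.

**Definition 1.** A *count rule* of dimension $q$ consists of a set $\mathcal A$ of profiles, a map $\psi:\mathcal A\to\{0,\dots,n\}^q$, and a set $\mathcal G\subseteq\mathbb Z^q$. Each is given by a table or a polynomial-time procedure. A solution satisfies the rule if all its profiles lie in $\mathcal A$ and the sum of $\psi$ over its clusters lies in $\mathcal G$.

We write **GF+CR** for $k$-center subject to **GF** and a count rule.

**Why Count Rules?** Two rules are conjoined by intersecting their sets $\mathcal A$, concatenating their maps $\psi$, and taking the product of their sets $\mathcal G$. So the following can all be imposed together:

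- **DS**, which bounds the number of centers of each color from both sides. Take $\psi(a,h)=e_h$.
- Bounds on the number of people served by centers of each color. Take $\psi(a,h)=\|a\|_1e_h$.
- Bounds on the number of clusters in which a given color is the majority.
- Any restriction on cluster sizes, including capacities that depend on the center's color, and per-color privacy thresholds [7].
- Pairwise fairness with any real ratio $t\ge1$ [10]. This itself implies **GF** bounds with $\kappa\le t^2$.

**Symbols.** $B(A,r)$ is the set of points within distance $r$ of a point or set $A$. For a vector $u$ we write $u(A)=\sum_{v\in A}u_v$. Logarithms inside $O(\cdot)$ are taken to be at least 1.

## 4 An Algorithm for GF+CR

The algorithm first decides which profiles to use and roughly where, and then matches points to them. A dynamic program makes the first decision. It enforces every constraint exactly, but it checks the supply of points only on the sets of one hierarchy. If the matching fails, we use the failure to improve the hierarchy.

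We guess the optimal cost and rescale it to 1. Lemmas 1, 3 and 4 assume that a feasible solution of cost at most 1 exists. We denote its set of clusters by $\mathcal O$.

### 4.1 Hubs and Quotas

**Hubs.** Let $M(j)=|B(j,1)|$. Scan the points in non-increasing order of $M$, and make a point a *hub* if it is at distance more than 6 from all earlier hubs. Let $V$ be the set of hubs, and write $N(A,r)=V\cap B(A,r)$.

The *home* $\pi(j)$ of a point $j$ is the earliest hub within distance 7 of it. Put $p_v=|\pi^{-1}(v)|$.

**Reference loads and weights.** Using the assignment LP of [1], fractionally assign each point to hubs within distance 7 so that the load of every hub satisfies **GF**. Let $y_v^h$ be the load of color $h$ at $v$, and let $y_v=\sum_hy_v^h$. Define
$$\mu_v=\lfloor y_v\rfloor+p_v+3|B(v,3)|.$$

**Quotas.** We must stop the dynamic program from emptying a region. Form a bipartite graph on $V\times\{1,2\}$ in which $(u,1)$ is adjacent to $(v,2)$ when $d(u,v)\le10$. Give $(v,1)$ weight $\max\{p_v-M(v),0\}$ and give $(v,2)$ weight $M(v)$.

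Compute a maximum-weight independent set $I$. It contains at most one copy of each hub $v$. The *quota* $\ell_v$ is the weight of that copy, or 0 if there is none.

**Lemma 1.**

1. $|V|\le k$, and the LP is feasible.
2. Every $A\subseteq V$ satisfies $\mu(A)\le5|B(A,7)|$ and $p(A)\le2\,\ell(N(A,10))$.
3. There is a map $\sigma:\mathcal O\to V$ such that $C\subseteq B(\sigma(C),9)$ for all $C\in\mathcal O$, and for all $v\in V$,
$$\ell_v\le\sum_{C:\,\sigma(C)=v}|C|\le p_v+2|B(v,3)|.$$

### 4.2 The Refine Subroutine

Let $G$ be the graph on $V$ that joins hubs at distance at most 16. For $W\subseteq V$ we use two measures of its boundary.

- $\operatorname{cap}(W)$ is the least $\mu$-weight of a set containing an endpoint of every edge between $W$ and $V\setminus W$. This is a bipartite vertex cover problem, so it is solvable in polynomial time.
- $Z(W)$ is the set of all endpoints of these edges.

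The *rank* of a non-empty set $X$ is $r(X)=\lceil\log_2|X|\rceil$. A *hierarchy* is a rooted tree of non-empty subsets of $V$ with root $V$ and singleton leaves. The children of each internal node partition it and have strictly smaller rank. We write $X^+$ for the parent of $X$.

Put $L=\max\{1,\lceil\log_2k\rceil\}$, and define
$$\gamma=\sum_{i=1}^L\lceil L/i\rceil,\qquad H=\gamma/L\le2+\ln L,\qquad \eta=25H(L+1).$$
For ranks $0\le a<b\le L$, let
$$w(a,b)=4^b\Big(\gamma+\sum_{i=b-a}^L\lceil L/i\rceil\Big).$$
A node $X\ne V$ has *weight* $w(X)=w(r(X),r(X^+))$. The *potential* of a hierarchy $T$ is the integer
$$\Phi(T)=\sum_{X\in T,\ X\ne V}w(X)\operatorname{cap}(X).$$

Given $W\subseteq V$, fix for each node $X$ a side $W_X\in\{W,V\setminus W\}$ with $|X\cap W_X|\le|X|/2$. To make a *move* at $X$, replace each node $Y\subseteq X$ by a *light copy* $Y\cap W_X$ and a *heavy copy* $Y\setminus W_X$. The light copies form one copy of the subtree of $X$, and the heavy copies form another. Attach them in one of two ways.

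- **Split** (for $X\neq V$): both copies of $X$ become children of $X^+$.
- **Nest** (for $|X|\ge2$): $X$ itself stays in place and takes over the children of its heavy copy, which is discarded. The light copy of $X$ becomes one more child of $X$.

Then delete empty nodes, and contract into its parent every node that has the same rank as its parent. The result is a hierarchy.

The subroutine $\mathrm{Refine}(T,W)$ tries all moves. It returns a hierarchy of smaller potential if some move gives one, and otherwise it fails.

**Lemma 2.** Suppose $\mathrm{Refine}(T,W)$ fails. If $f\in\mathbb R^V$ satisfies $|f(X)|\le\operatorname{cap}(X)$ for every node $X$ of $T$, then
$$|f(W)|\le\eta\,\mu(Z(W)).$$

### 4.3 Solving GF+CR using Plans

A *plan* for $T$ gives each hub a multiset of profiles. Let $z_v^h$ be the total count of color $h$ in the profiles at $v$. We require the following.

- **(P1)** There are at most $k$ profiles. Each satisfies **GF**, and together they satisfy the count rule.
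- **(P2)** $\sum_hz_v^h\ge\ell_v$ for every hub $v$.
- **(P3)** $|z^h(X)-y^h(X)|\le\alpha_h\operatorname{cap}(X)$ for every node $X$ and color $h$.

Since $\operatorname{cap}(V)=0$, condition (P3) gives $z^h(V)=|\mathcal C^h|$.

**Lemma 3.** Every hierarchy has a plan, and one can be found in time $n^{O(m+q)}$ times a polynomial in the input length.

Put $\tau=\lceil10\kappa\eta\rceil+1$ and $\Lambda=100\tau+25$.

> **Algorithm 1: PlanAndRefine**
>
> 1. Compute the hubs, loads, weights and quotas. Let $T$ consist of $V$ and its singletons.
> 2. Find a plan for $T$.
> 3. For each color $h$, use maximum flow to assign $\mathcal C^h$ to hubs within distance $\Lambda$, so that each hub $v$ receives $z_v^h$ points.
> 4. If this succeeds for all colors, divide the points at each hub into clusters according to its profiles. In each cluster, choose a point of the prescribed color as center. Return this solution.
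> 5. Otherwise, Hall's theorem gives a color $h$ and a set $U\subseteq V$ with $z^h(U)>|\mathcal C^h\cap B(U,\Lambda)|$. Run $\mathrm{Refine}(T,W)$ on the at most $k$ distinct sets $W=N(U,r)$, $r\ge0$. Replace $T$ by an improved hierarchy and go to step 2.

The next lemma shows that step 5 always makes progress. If no move helped, the plan could draw only a bounded excess of points across the thinnest ring around $U$. Because of **GF**, the other rings hold enough of every color to make up for that excess.

**Lemma 4.** In step 5, at least one call to Refine succeeds.

**Theorem 4.1.** There is a deterministic algorithm that, given a feasible instance of **GF+CR**, returns a solution satisfying **GF** and the count rule exactly, with cost at most
$$2\Lambda\cdot\mathrm{OPT}=O(\kappa\log k\log\log k)\cdot\mathrm{OPT}.$$
Every center lies in its own cluster. The running time is $n^{O(m+q)}$ times a polynomial in the input length.

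**Corollary 4.2.** For every fixed number of colors, **GF** and **GF+DS** have polynomial-time $O(\kappa\log k\log\log k)$-approximations with no violation. The same holds after adding any of the constraints listed in Section 3.

**Remark:** The algorithm never certifies that its hierarchy approximates all cuts. It examines only cuts on which a plan has failed, so it needs no sparsest-cut routine.

## 5 Hardness of Multiply Constrained Clustering

The factor $\kappa$ arises because different colors may be scarce in different places. The logarithm arises from the levels of the hierarchy. One reduction exhibits both effects.

**Theorem 5.1.** There is an absolute constant $c_0>0$ with the following property. Fix integers $\kappa\ge2$ and $D\ge1$, and consider **GF+CR** with ratio $\kappa$, dimension $q=1$, and $m=2\cdot60^D+1$ colors. It is NP-hard to distinguish instances that have a feasible solution of cost at most 1 from instances that have none of cost less than $c_0\kappa D$.

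Thus a ratio of $\Omega(\kappa\log m)$ is unavoidable, and no absolute constant can be achieved for all fixed $m$ unless P = NP.

**Corollary 5.2.** Assume the Exponential Time Hypothesis. No algorithm for **GF+CR** that runs in time $(\text{input length})^{\mathrm{poly}(m)}$ has ratio $o(\sqrt{\log k})$, even for $\kappa=2$ and $q=1$.

## A Useful Facts

**Fact A.1** ([21, Chapter 41]). The incidence matrix of the union of two laminar families on a finite set $E$ is totally unimodular. Hence for every $\xi\in[0,1]^E$ there is $\xi'\in\{0,1\}^E$ with $\lfloor\xi(A)\rfloor\le\xi'(A)\le\lceil\xi(A)\rceil$ for every member $A$ of either family.

**Fact A.2** ([20]). There is $\delta\in(0,1)$ for which the following is NP-hard. The input is a CNF formula in which each clause has three distinct variables and each variable occurs in five clauses. One must distinguish satisfiable formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses.

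## B Omitted Proofs for Section 4

### Proof of Lemma 1

**Part 1.** A cluster of $\mathcal O$ has diameter at most 2, so it contains at most one hub. Hence $|V|\le k$.

Let $C\in\mathcal O$ have center $i$. By the scanning order, some hub $u$ satisfies $d(u,i)\le6$ and $M(u)\ge M(i)\ge|C|$. All of $C$ lies within distance 7 of $u$. Sending each cluster to such a hub solves the LP.

For $j\in C$, the hub $\pi(j)$ was chosen no later than $u$. Therefore
$$|C|\le M(\pi(j))\qquad\text{for all }j\in C\in\mathcal O.\tag{1}$$

**Part 2.** Both $y(A)$ and $p(A)$ are at most $|B(A,7)|$. The balls $B(v,3)$ for $v\in A$ are disjoint subsets of $B(A,7)$. Hence $\mu(A)\le5|B(A,7)|$.

Fix $i\in\{1,2\}$. Remove from $I$ all copies of hubs in $N(A,10)$, and insert $A\times\{i\}$. The resulting set is independent. By the optimality of $I$, the weight of $A\times\{i\}$ is at most $\ell(N(A,10))$. The two copies of $v$ have total weight at least $p_v$, so adding the two inequalities gives $p(A)\le2\ell(N(A,10))$.

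**Part 3.** Put $\xi_{C,v}=|C\cap\pi^{-1}(v)|/|C|$. Then $\sum_v\xi_{C,v}=1$ and $\sum_C|C|\xi_{C,v}=p_v$. For each hub $v$, list the clusters with $\xi_{C,v}>0$ as $C_1,\dots,C_s$ in non-increasing order of size.

Apply Fact A.1 on the support of $\xi$. The first family groups the pairs by cluster, and the second consists of all prefixes of these lists. We obtain a map $\sigma_1:\mathcal O\to V$ under which each $C$ has a point within distance 7 of $\sigma_1(C)$.

Let $e_i\in(-1,1)$ be the rounding error of the $i$th prefix at $v$, and put $|C_{s+1}|=0$. Summation by parts and (1) give
$$\Big|\sum_{\sigma_1(C)=v}|C|-p_v\Big|=\Big|\sum_{i=1}^s(|C_i|-|C_{i+1}|)\,e_i\Big|\le M(v).\tag{2}$$

Now set $\sigma(C)=v$ if $(v,2)\in I$ and $C$ meets $B(v,1)$. There is at most one such $v$, and in this case $C\subseteq B(v,3)$. For all other clusters set $\sigma(C)=\sigma_1(C)$. In both cases $C\subseteq B(\sigma(C),9)$. By (2), the load of $v$ is at most $p_v+M(v)+|B(v,3)|$, which gives the upper bound.

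For the lower bound there are two cases with $\ell_v>0$.

- If $(v,2)\in I$, then $v$ receives all of $B(v,1)$. Its load is at least $M(v)=\ell_v$.
- If $(v,1)\in I$, then no cluster with $\sigma_1(C)=v$ is redirected. Redirecting it to $u$ would give $d(v,u)\le7+2+1$ with $(u,2)\in I$, contradicting independence. So (2) gives load at least $\ell_v$. ∎

### Proof of Lemma 2

Write $Z=Z(W)$. For each node $Y$, fix a cover $Q_Y$ attaining $\operatorname{cap}(Y)$, with $Q_V=\emptyset$. Put $g(X)=r(X^+)-r(X)$ for $X\ne V$, and $g(V)=1$.

**Capacities of the copies.** For either side $A\in\{W,V\setminus W\}$,
$$\operatorname{cap}(Y\cap A)\le\mu(Q_Y\cap A)+\mu(Y\cap A\cap Z).\tag{3}$$
To see this, take an edge $uv$ with $u\in Y\cap A$ and $v\notin Y\cap A$. If $v\notin A$, then $u\in Y\cap A\cap Z$. Otherwise both endpoints lie in $A$ and the edge leaves $Y$, so $Q_Y\cap A$ covers it.

**Weights of the copies.** The definition of $w$ gives $\gamma4^b\le w(a,b)\le2\gamma4^b$. It also gives
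$$w(a',b)\le w(a,b)-\frac{\gamma4^b}{H(b-a)}\qquad\text{if }a'<a,\tag{4}$$
$$w(a',b')\le\tfrac12\gamma4^b\le w(a,b)-\tfrac12\gamma4^b\qquad\text{if }b'<b.\tag{5}$$
Assign weight 0 to copies that are deleted or contracted. This value also obeys the upper bounds (4) and (5). Contraction does not change the parent rank of any surviving node.

Consider a move at $X$ and a node $Y\subseteq X$, excluding $Y=X$ if the move is Nest. Each copy of $Y$ has rank and parent rank no larger than those of $Y$. So its weight is at most $w(Y)$. Suppose the light copy has weight at most $w(Y)-\theta$, where $\theta\ge0$. Adding (3) for the two sides shows that replacing $Y$ by its copies changes $\Phi$ by at most
$$w(Y)\,\mu(Y\cap Z)-\theta\,\mu(Q_Y\cap W_X).\tag{6}$$

The nodes containing a given hub have distinct parent ranks. Hence those with parent rank at most $b$ have total weight at most $3\gamma4^b$.

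**Split at $X$.** Let $b=r(X^+)$. The light copy of $X$ is empty or has smaller rank than $X$. By (4) we may take $\theta=\gamma4^b/(Hg(X))$ for $Y=X$. Take $\theta=0$ for the other nodes. Summing (6) bounds the change in $\Phi$ by
$$3\gamma4^b\mu(X\cap Z)-\frac{\gamma4^b}{Hg(X)}\,\mu(Q_X\cap W_X).$$
Since Refine fails, this is non-negative. Thus
$$\mu(Q_X\cap W_X)\le3Hg(X)\,\mu(X\cap Z).\tag{7}$$
This also holds for $X=V$, because $Q_V=\emptyset$.

**Nest at $X$.** Let $a=r(X)$. The contribution of $X$ is unchanged. By (3), its light copy adds at most
$$2\gamma4^a\big(\mu(Q_X\cap W_X)+\mu(X\cap Z)\big).$$
For each child $Y$ of $X$, the light copy vanishes or has parent rank less than $a$. By (5) we may take $\theta=\gamma4^a/2$ for these nodes. The positive terms of (6), summed over all $Y\subsetneq X$, are at most $3\gamma4^a\mu(X\cap Z)$. Since Refine fails, we obtain
$$\sum_{Y:\,Y^+=X}\mu(Q_Y\cap W_X)\le4\mu(Q_X\cap W_X)+10\mu(X\cap Z)\le22Hg(X)\,\mu(X\cap Z),\tag{8}$$
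where the last step uses (7).

**Bounding $f(W)$.** Label a node with $\lambda(X)=0$ if $W_X=W$, and with $\lambda(X)=1$ otherwise. A singleton $\{v\}$ has label 1 exactly when $v\in W$. Since $f(V)=0$, telescoping along root-to-leaf paths gives
$$f(W)=\sum_{Y\ne V}\big(\lambda(Y)-\lambda(Y^+)\big)f(Y).$$
If the labels of $Y$ and $Y^+$ differ, then $W_Y$ and $W_{Y^+}$ are complementary. In that case
$$|f(Y)|\le\operatorname{cap}(Y)=\mu(Q_Y\cap W_Y)+\mu(Q_Y\cap W_{Y^+}).$$
Using (7) and (8),
$$|f(W)|\le25H\sum_{X\in T}g(X)\,\mu(X\cap Z)\le25H(L+1)\,\mu(Z).$$
The last step holds because $g$ sums to at most $L+1$ along any root-to-leaf path. ∎

### Proof of Lemma 3

**Existence.** Place the profile of each $C\in\mathcal O$ at $\sigma(C)$. Condition (P1) holds because the solution is feasible, and (P2) holds by Lemma 1(3).

For (P3), transform $y^h$ into $z^h$ by moving each fraction of each point $j\in\mathcal C^h$ from its LP hub to $\sigma(C)$, where $C$ is the cluster of $j$. The two hubs are within distance $7+9=16$, so they are equal or adjacent in $G$. By **GF** and Lemma 1(3), the total amount that starts or ends at a hub $v$ is at most
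$$y_v^h+z_v^h\le\alpha_h\big(y_v+p_v+2|B(v,3)|\big)\le\alpha_h\mu_v.$$
Everything that enters or leaves $X$ starts or ends in a minimum cover of the edges leaving $X$. Hence $|z^h(X)-y^h(X)|\le\alpha_h\operatorname{cap}(X)$.

**Computation.** The *signature* of a multiset of profiles consists of its color totals, its cardinality and its sum of $\psi$. Signatures add under unions. Only color totals up to $n$ and cardinalities up to $k$ matter, so there are $n^{O(m+q)}$ relevant signatures.

At a leaf, compute all signatures attainable with at most $k$ profiles that lie in $\mathcal A$ and satisfy **GF**, adding one profile at a time. Keep those that satisfy (P2) and (P3). At an internal node, form the sumset of the children's tables one child at a time, and keep the entries that satisfy (P3). At the root, choose an entry whose $\psi$-sum lies in $\mathcal G$. Back-pointers recover the plan. ∎

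### Proof of Lemma 4

Let $h$ and $U$ be as in step 5. We first show that every $A\subseteq V$ satisfies
$$|\mathcal C^h\cap B(A,9)|\ge\frac{\beta_h\mu(A)}{10}\qquad\text{and}\qquad z^h(N(A,24))\ge\frac{\beta_h\mu(A)}{10}.\tag{9}$$
Put $P=B(A,7)$. By Lemma 1(2), $|P|\ge\mu(A)/5$. The clusters of $\mathcal O$ that meet $P$ lie in $B(A,9)$ and contain at least $\beta_h|P|$ points of color $h$. This gives the first bound.

The homes of the points of $P$ lie in $N(A,14)$. By Lemma 1(2), (P2) and **GF**,
$$|P|\le p(N(A,14))\le2\ell(N(A,24))\le\frac2{\beta_h}z^h(N(A,24)).$$
This gives the second bound.

Now suppose that all calls to Refine fail. For $t=1,\dots,\tau$, let $W_t=N(U,100t)$ and $Z_t=Z(W_t)$. Every hub in $Z_t$ has distance from $U$ in $[100t-16,\,100t+16]$. Choose $s$ minimizing $\mu(Z_s)$, and call the minimum $\mu^*$.

By (P3), Lemma 2 applies to $f=(z^h-y^h)/\alpha_h$. It gives
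$$z^h(W_s)\le y^h(W_s)+\alpha_h\eta\mu^*\le|\mathcal C^h\cap B(U,100s+7)|+\alpha_h\eta\mu^*.$$

For $t<s$, the sets $N(Z_t,24)$ are disjoint subsets of $W_s\setminus U$. By (9),
$$z^h(U)\le z^h(W_s)-(s-1)\beta_h\mu^*/10.$$

For $t>s$, the sets $B(Z_t,9)$ are disjoint subsets of $B(U,\Lambda)\setminus B(U,100s+7)$. By (9),
$$|\mathcal C^h\cap B(U,100s+7)|\le|\mathcal C^h\cap B(U,\Lambda)|-(\tau-s)\beta_h\mu^*/10.$$

Combining the three inequalities and using $\tau-1\ge10\kappa\eta$, we get
$$z^h(U)\le|\mathcal C^h\cap B(U,\Lambda)|+\Big(\alpha_h\eta-\frac{(\tau-1)\beta_h}{10}\Big)\mu^*\le|\mathcal C^h\cap B(U,\Lambda)|.$$
This contradicts the choice of $U$. ∎

### Proof of Theorem 4.1 and Corollary 4.2

Consider a guess $R>0$ with $R\ge\mathrm{OPT}$, and divide all distances by $R$. By Lemmas 1, 3 and 4, each round either returns a solution or decreases the non-negative integer $\Phi$.

A hierarchy has at most $2k$ nodes. Each has capacity at most $\mu(V)\le5n$ and weight at most $2\gamma4^L\le8\gamma k^2$. So $\Phi$ and the number of rounds are polynomial in $n$. The set $U$ in step 5 is read off a minimum cut, and each round takes the time stated in Lemma 3.

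In step 4, every cluster is non-empty and satisfies **GF**. Since all $\beta_h>0$, it contains a point of the color prescribed for its center. The centers are therefore distinct and active. The profiles are exactly those of the plan, so (P1) makes the solution feasible. Each cluster lies within distance $\Lambda R$ of its hub, so the cost is at most $2\Lambda R$.

Run the algorithm with every positive pairwise distance as the guess. Also run it with one guess $R>0$ for which $2\Lambda R$ is below every positive distance, which covers the case $\mathrm{OPT}=0$. Abandon a run if $|V|>k$, if the LP or the plan is infeasible, or if no call to Refine succeeds. Every returned solution is feasible, and the cheapest has cost at most $2\Lambda\cdot\mathrm{OPT}$.

The rules listed in Section 3 have total dimension $O(m)$, which gives the corollary. ∎

## C Omitted Proofs for Section 5

### Proof of Theorem 5.1

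We build a network in which each node chooses supplies of several commodities, and then encode it as a clustering instance.

**The gadget.** Take a formula as in Fact A.2, and let $F$ be its number of variable–clause incidences. The gadget has terminals $s$ and $t$, a node for each variable, and a node for each clause. For each incidence $(u,e)$, add a path $s\to u\to e\to t$ made of three new arcs. The middle arc is a *test*.

Give each test one of 30 *types* so that the tests of each type form an induced matching in the incidence graph. Greedy coloring does this, since a test conflicts with fewer than $5\cdot3+3\cdot5$ others. The remaining arcs have no type.

An *option* of a variable node $u$ is a bit $b_u$. An option of a clause node $e$ is a satisfying assignment $(b_{e,u})_u$ of its three variables. A test $(u,e)$ *fails* if $b_u\ne b_{e,u}$. In a no-instance, every choice of options makes at least $\delta F/3$ tests fail.

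**The network.** Start with a single arc of level 0. For $i=1,\dots,D$, replace each arc of level $i-1$ by a copy of the gadget whose terminals are the ends of that arc. This copy and its arcs have level $i$. Call the arcs of level $D$ *edges*.

A gadget is a union of $F$ arc-disjoint paths. So sending one unit along every edge inside a level-$i$ arc transports $F^{D-i}$ units from its tail to its head.

A *commodity* is a sequence $c=((\tau_1,\epsilon_1),\dots,(\tau_D,\epsilon_D))$ of types $\tau_i$ and signs $\epsilon_i\in\{\pm1\}$. There are $J=60^D$ commodities. An arc is *wide* for $c$ if, for some $j$, it equals or lies inside a level-$j$ test of type $\tau_j$.

The option of a node determines its *supply* of each commodity $c$, as follows. Consider a level-$i$ gadget that replaces an arc that is not wide for $c$. For each of its tests $(u,e)$ of type $\tau_i$, set
$$\operatorname{supply}_c(u)=\epsilon_i\kappa F^{D-i}\,b_u,\qquad\operatorname{supply}_c(e)=-\epsilon_i\kappa F^{D-i}\,b_{e,u}.$$
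All other supplies are zero. The two ends of the level-0 arc have a single option, with zero supplies.

**Claim 1.** In a yes-instance, options can be chosen so that each commodity has an integral flow whose net outflow at each node equals its supply. The flow uses only wide edges and has absolute value at most $\kappa$ on each.

*Proof.* Use a satisfying assignment in every gadget. For each test $(u,e)$ that generates supplies of $c$, send $\epsilon_i\kappa b_u$ along every edge inside it. These edges are wide. No such test lies inside another, so each edge is used at most once. ∎

**Claim 2.** In a no-instance, for every choice of options there are a commodity $c$ and a node set $X_c$ with two properties. Exactly $F^D$ edges have one end in $X_c$, and none of them is wide for $c$. Moreover,
$$\operatorname{supply}_c(X_c)\ge\frac{\delta\kappa D}{180}F^D.$$

*Proof.* For each $c$ we construct $X_c$ level by level. It contains the tail but not the head of the level-0 arc. Call an arc *cut* if exactly one of its ends is in $X_c$. If an arc is not cut, put all nodes inside it on the same side as its ends.

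In a level-$i$ gadget that replaces a cut arc, we inductively have $s\in X_c$ and $t\notin X_c$. Add to $X_c$ the following nodes:

- every variable node that has no test of type $\tau_i$;
- both ends of every test $(u,e)$ of type $\tau_i$ with $\epsilon_i(b_u-b_{e,u})=1$.

The tests of type $\tau_i$ form an induced matching. So whenever a clause node is added, all three of its variable nodes are added. Each of the $F$ paths is therefore cut exactly once, in the forward direction, and never at a test of type $\tau_i$. By induction there are $F^i$ cut arcs of level $i$, and none is wide.

Now choose $c$ uniformly at random. Fix its first $i-1$ coordinates. They determine which level-$(i-1)$ arcs are wide and on which sides their ends lie. Consider the contribution of the non-terminal nodes of a level-$i$ gadget to $\operatorname{supply}_c(X_c)$.

- If the replaced arc is not cut, the contribution is $\epsilon_i$ times a quantity that does not depend on $\epsilon_i$. Its mean is zero.
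- If the replaced arc is cut, each failing test is added with probability $1/60$ and then contributes $\kappa F^{D-i}$. Nothing else contributes. The mean is at least $\delta\kappa F^{D-i+1}/180$.

There are $F^{i-1}$ gadgets of the second kind at level $i$. Summing over the $D$ levels shows that the claimed bound holds in expectation, and hence for some $c$. ∎

**The clustering instance.** Use two colors $c^+$ and $c^-$ for each commodity, and one filler color. Put $K=8\kappa J$.

Replace each edge by a path of $2\kappa D+1$ unit segments, and use the shortest-path metric. Each interior location of such a path holds $K$ points. For each $c$, it holds $2\kappa$ points of each of $c^+$ and $c^-$ if the edge is wide for $c$, and 2 of each otherwise. The rest are filler. Let $n_0$ be the total number of points at interior locations.

Number the network nodes $1,\dots,\nu$, and put $P_v=10n_0(\nu+v)$. Node $v$ holds $3P_v$ points of every color $c^\pm$ and $(K-6J)P_v$ filler points. Let $k$ be the total number of nodes and interior locations.

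The count rule allows any color of center, and two kinds of count vectors.

- A *small* vector is the count vector of an interior location. It has $\psi=0$.
- A *large* vector of index $v$ comes from an option of node $v$. It is the count vector of that node with $\operatorname{supply}_c(v)$ subtracted from each coordinate $c^+$. It has $\psi=v$.

The target set is $\mathcal G=\{\nu(\nu+1)/2\}$. The **GF** bounds are $[2/K,\,2\kappa/K]$ for the colors $c^\pm$ and $[1/2,\,1]$ for filler. Their largest ratio is $\kappa$.

Small vectors satisfy **GF** by construction. At any node, the absolute supplies sum to at most $\kappa JF^D\le n_0\le P_v/10$. So a large vector has between $2.9P_v$ and $3.1P_v$ points of each color $c^\pm$. It has at least $5KP_v/8$ filler points, and its size is within $P_v/10$ of $KP_v$. It therefore satisfies **GF** as well.

**Completeness.** Take the flows of Claim 1. If an edge carries $\theta$ units of $c$, move $|\theta|$ points of color $c^+$ across each of its segments, in the direction of the flow. Every location has enough points to do this with each point moving at most once.

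Interior locations keep their count vectors, and each node $v$ ends with a large vector of index $v$. Make each location a cluster, centered at one of its filler points. This solution is feasible and has cost at most 1.

**Soundness.** Put $c_0=\delta/720$. Suppose a no-instance has a feasible solution of cost $R<c_0\kappa D$. Every cluster then has diameter at most $2R<\kappa D$.

A large cluster has more than $n_0$ points, so it contains points of some node. By the diameter bound it contains points of only one node. Counting any one color $c^-$, the indices $u$ of the large clusters that use node $v$ satisfy $\sum_u3P_u\le3P_v+n_0$. So at most one large cluster uses $v$, and its index is at most $v$. The target $\mathcal G$ now forces every node $v$ to be used by a large cluster of index exactly $v$. These clusters specify an option at every node.

Take $c$ and $X_c$ from Claim 2. Let $Y$ be the set of points whose nearest node lies in $X_c$. For a point set $A$, write $\Delta(A)$ for its number of $c^+$ points minus its number of $c^-$ points. Every location is balanced, so $\Delta(Y)=0$.

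The large cluster of node $v$ has $\Delta=-\operatorname{supply}_c(v)$. It lies inside $Y$ if $v\in X_c$, and outside $Y$ otherwise. Every small cluster has $\Delta=0$. Therefore
$$\operatorname{supply}_c(X_c)=\sum_C\Delta(C\cap Y),$$
where the sum is over the small clusters that meet both $Y$ and its complement.

The points counted on the right lie within distance $2R$ of the complement of $Y$. They occupy at most $2R$ locations on each of the $F^D$ cut edges. These edges are not wide, so each such location has two points of color $c^+$. Hence
$$\operatorname{supply}_c(X_c)\le4RF^D<\frac{\delta\kappa D}{180}F^D,$$
which contradicts Claim 2.

The instance has size $(\kappa F^D)^{O(1)}$. This is polynomial for fixed $\kappa$ and $D$. ∎

### Proof of Corollary 5.2

Suppose such an algorithm exists. Fix $\varepsilon>0$, and apply the construction with $\kappa=2$ and $D=\lceil\varepsilon\log_2F\rceil$. For large $F$ we have $m=F^{O(\varepsilon)}$, and the instance has size $2^{O(\log^2F)}$. Also $k\ge F$ and
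$$\log k=O(D\log F)=O(D^2/\varepsilon).$$
The gap $2c_0D$ is therefore $\Omega(\sqrt{\varepsilon\log k})$. For large $F$ it exceeds the ratio of the algorithm.

So the algorithm decides the problem of Fact A.2 in time $2^{F^{O(\varepsilon)}}$. That problem is NP-hard under polynomial-time reductions. Taking $\varepsilon$ small enough contradicts the Exponential Time Hypothesis. ∎
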